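# Random Audits and the Limits of Variable-Step Time-Delay Control Without a Disturbance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variable-step Time Delay Control (VTDC) schedules its updates without a disturbance bound and asymptotically forgets its initial timestep. We study what a scheduler without such a bound can guarantee between samples. The model is $\dot s=v+w$, with a held, unsaturated input $v$, exact readings of $s$, a tolerance $\varepsilon$, and a disturbance $w$ that is fixed in advance and has unknown Lipschitz constant $L$. First, a controller whose long-run sampling rate is finite and independent of its random initialization has no disturbance-independent ultimate bound. This covers every deterministic controller of finite rate. Second, for $0<\eta\le1/20$ and any initial timestep $h_0$, adding random sensor readings to time-delay control gives $\limsup_{t\to\infty}\|s(t)\|\le\varepsilon$ almost surely, at a rate of at most $(1+\eta)\max\{1/h_0,\sqrt{L/\varepsilon}\}$. The expected total time outside the tolerance is at most $57h_0/\eta$, whatever $L$ is. Third, neither the rate $\sqrt{L/\varepsilon}$ nor the order $h_0/\eta$ can be improved in the worst case. The accuracy and violation-time guarantees extend to nonlinear rigid-spacecraft dynamics with input-gain mismatch below $1/3$.

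## I. Introduction

A digital attitude controller observes the spacecraft only when it reads its sensors, but a pointing requirement applies at all times. In self-triggered, or proactive, control, each reading is scheduled at the previous one [1]. Excursions between readings are therefore usually excluded through prior knowledge of the disturbance.

For a fixed period $h$ and a disturbance of slope at most $L$, the attainable accuracy is known. Time Delay Control (TDC) [2] cancels the disturbance observed over the preceding interval, and such compensation confines the sliding variable to an $\mathcal O(h^2)$ layer [3]. Seeber and Andritsch proved that the best worst-case error of a deterministic periodic controller is exactly $Lh^2$ [4, Prop. 2.1, Thm. 3.4]. Zapf et al. recently obtained the optimal orders for the double integrator, again for deterministic periodic control [5]. For the $\ell_2$ gain, Antunes and Hespanha showed that, under technical assumptions, event triggering cannot improve on periodic control at the same average rate [6].

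Choosing the period from [4] requires $L$. Adaptive sampling can remove prior knowledge from stabilization problems [7], and Kim and Cho pursue this aim for disturbance rejection with VTDC [8]. Their scheduler regulates a Time-Delay Error (TDE) toward a tolerance without using an uncertainty bound. Assuming that the TDE coefficient stays above a positive constant, they show that the initial timestep is forgotten and derive an ultimate bound. That bound concerns the sampling instants, and its radius contains disturbance-dependent constants.

This paper asks whether the radius can be the prescribed tolerance itself, in continuous time, and at what cost. The contributions are as follows. All assume exact readings and unsaturated inputs, and the first three concern the reduced sliding dynamics.

- **(Obstruction From Initial-Timestep Independence)** No radius works for all Lipschitz disturbances if the long-run rate is finite and is determined by the disturbance up to a fixed factor. A successful scheduler of finite rate must be random, and its rate must keep depending on the random choices.

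- **(Audited Time-Delay Control)** A closed-form rule with a small fraction of random extra readings meets the tolerance asymptotically. Its expected violation time over the infinite horizon is bounded independently of the disturbance and the initial state.

- **(Matching Lower Bounds)** For controllers that read the sliding variable, the limit $\sqrt{L/\varepsilon}$ implied by [4] extends to the mean rate of all adaptive and randomized schedules. When $L$ is unknown, operating within a factor $1+\eta$ of this limit has minimax violation time $\Theta(h_0/\eta)$ for $\eta\le1/20$.

- **(Global Spacecraft Guarantee)** With one safeguard, the accuracy and violation-time bounds hold for nonlinear attitude tracking from every initial state, under bounded torque disturbances and input-gain mismatch below $1/3$.

Several ingredients are classical. Poisson sampling avoids aliasing [9] and observes time averages [10]. Indistinguishable inputs and averaging over random inputs are standard in information-based complexity [11], and mirrored disturbances are used in [4], [5]. The backlog in Section III follows Lindley's queueing recursion [12].

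## II. Audited Time Delay Control Framework

This section defines the admissible controllers, proves the obstruction, and constructs a controller that avoids it.

### A. Control Model

In [8], the error state $x=(e,\dot e)$ obeys $\dot x=f(x,t)+g[u+d]$. The sliding variable is $s=Cx=\dot e+Be\in\mathbb R^N$, and $Cg$ is invertible. Setting $v=Cgu$ and $w=Cf+Cgd$ gives

$$\dot s(t)=v(t)+w(t).\tag{1}$$

Unless stated otherwise, the initial state and the function $w$ are fixed independently of the controller's random choices. Let $\mathcal W_L$ denote the $L$-Lipschitz functions on $[0,\infty)$, with no restriction on amplitude. For a tolerance $\varepsilon>0$, write

$$h_*=\sqrt{\varepsilon/L}.$$

**Definition 1** (*Proactive Controller*). The controller draws a random seed, which may include its initial timestep, and reads $s$ at time zero. At each reading it chooses a later time for the next reading and an input to hold until then. Both choices are measurable functions of the seed and the readings so far.

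Let $\nu(T)$ count the readings in $(0,T]$, including those at which the input is unchanged. The rate and the violation time of a run are

$$\rho=\limsup_{T\to\infty}\frac{\nu(T)}{T},\qquad V_R=\big|\{t\ge0:\|s(t)\|>R\}\big|,$$

where $|\cdot|$ is Lebesgue measure. A Zeno run has $\rho=\infty$.

**Definition 2** (*Reliability*). A controller is reliable on $\mathcal W_L$ if, for each $w\in\mathcal W_L$, almost surely (a.s.) the run is Zeno-free and $V_R<\infty$ for every $R>\varepsilon$.

For Zeno-free runs, reliability follows from either $\limsup_t\|s(t)\|\le\varepsilon$ a.s. or $\mathbb EV_\varepsilon<\infty$. The lower bounds therefore cover both specifications.

Induction over the readings in (1) gives the following fact.

**Lemma 1** (*Unobserved Perturbations*). Fix the seed. Let $\phi$ be continuously differentiable and vanish at every reading made before time $T$ under $w$. Then the run under $w+\dot\phi$ has the same readings and inputs before $T$, and its sliding variable is $s+\phi$ on $[0,T]$.

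We also use Lévy's conditional Borel–Cantelli lemma [13, §12.15]. If $(\mathcal F_j)$ is a filtration and $A_j\in\mathcal F_j$, then, a.s., infinitely many $A_j$ occur if and only if $\sum_j\mathbb P(A_j\mid\mathcal F_{j-1})=\infty$.

### B. Obstruction From Initial-Timestep Independence

If a controller forgets its seed, its rate depends only on the disturbance. The next theorem allows the rate to vary with the seed by any fixed factor.

**Theorem 1** (*No Ultimate Bound Under Seed Independence*). Let $w^0$ be Lipschitz, with $\rho(w^0)<\infty$ a.s. Suppose that, for some $K\ge1$,

$$\operatorname{ess\,sup}\rho(w)\le K\operatorname{ess\,inf}\rho(w)\tag{2}$$

whenever $w-w^0$ is smooth and compactly supported. Then, for every $R>0$, there is a disturbance $w$ for which $V_R=\infty$ a.s. The difference $w-w^0$ is smooth and is bounded together with each of its derivatives. The result also holds if each reading includes $e$, where $\dot e=-Be+s$.

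*Proof.* Put $\rho_0=\operatorname{ess\,sup}\rho(w^0)$, which is finite by (2). Divide time into slots of length $\Delta=1/(4K\rho_0+4)$. Choose a smooth $\chi$, compactly supported in $(0,\Delta)$, such that $\phi=\dot\chi+B\chi$ satisfies $\|\phi\|>R$ on a set of measure $2\theta>0$.

To *plant* a slot is to add the corresponding translate of $\pm\dot\phi$ to the disturbance. If the slot contains no reading, this changes $s$ by $\pm\phi$ and $e$ by $\pm\chi$, and it affects no reading.

Call a finite set of slots *hidden* if, with positive probability, the run under $w^0$ reads in none of them. Planting a hidden set leaves the rate unchanged with positive probability. By (2), the resulting rate is at most $K\rho_0$ a.s.

We plant one slot in each of a sequence of deterministic stages $[T_{j-1},T_j)$, with $T_0=0$, and keep the planted set hidden. After $j-1$ stages there are finitely many possible disturbances $w^{j-1}$. Since $K\rho_0\Delta<1/4$, we can choose a multiple $T_j$ of $\Delta$ so large that the following hold for each of them.

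1. With probability at least $1-2^{-j}$, the run under $w^{j-1}$ reads in at most one quarter of the slots of stage $j$.
2. With positive probability, the run under $w^0$ reads in no planted slot and in at most one quarter of the slots of stage $j$.

A slot is *eligible* if adding it keeps the planted set hidden. On the event in item 2, every ineligible slot is a.s. read. Hence at least three quarters of the slots are eligible. Plant a uniformly chosen eligible slot with a uniform sign, independently of the seed.

Condition on the seed and the earlier choices. On the event in item 1, the chosen slot is unread with probability at least $2/3$. In that case, since

$$\max\{\|s+\phi\|,\|s-\phi\|\}\ge\|\phi\|,$$

one of the two signs gives violation time at least $\theta$ in the slot. Later plantings do not affect this stage, so it contributes at least $\theta$ to $V_R$ with conditional probability at least $1/3$.

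The event in item 1 a.s. holds for all large $j$. Lévy's lemma then gives $V_R=\infty$ a.s. By Fubini's theorem, some fixed sequence of plantings has this property for almost every seed. The planted functions are disjoint signed translates of one smooth function, so all derivatives are bounded. ∎

**Remark 1** (*Application to VTDC*). Every deterministic controller satisfies (2) with $K=1$. So does the rule of [8, Thm. 1],

$$h_{n+1}=\mathrm{SF}\,\big(\mathrm{tol}/\|\sigma_n\|\big)^{1/(2k)}h_n,$$

for any distribution of the initial timestep, when $Cf=0$ and $w^0$ is a ramp of slope $L>0$. Here $\sigma_n=\frac{h_n}{2}[w(t_n)-w(t_{n-1})]$, and we leave the step unchanged if $\sigma_n=0$. The steps stay bounded away from zero, and after a compactly supported perturbation has ended, $\|\sigma_n\|=Lh_n^2/2$. Then $\ln h_n$ follows a contraction, and $h_n\to\mathrm{SF}^k\sqrt{2\,\mathrm{tol}/L}$ for every seed.

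Theorem 1 does not contradict the sampled bound in [8]. It shows that no redesign retaining a finite rate and (2) has a continuous-time radius independent of the disturbance.

### C. Controller Design

Fix $h_0>0$ and $0<\eta\le1/20$, and put $\alpha=\sqrt{1+\eta}-1\le1/40$. The control updates occur at $t_0=0$ and $t_n=t_{n-1}+h_n$, with $h_1=h_0$. Write $I_n=[t_{n-1},t_n]$ and $s_n=s(t_n)$. The input held from $t_n$ is

$$v_0=-\frac{s_0}{h_1},\qquad v_n=v_{n-1}-\frac{s_n-s_{n-1}}{h_n}-\frac{s_n}{h_{n+1}}.\tag{3}$$

This is the TDC law of [8] with decay factor $\gamma=0$, except that the reaching term uses the upcoming step and the nominal dynamics are lumped into $w$.

During $I_n$, the controller also reads $s$ at the points of a fresh Poisson process of intensity $\alpha/h_n$. These *audits* are scheduled in advance and leave the held input unchanged.

Step $n$ is *tested* if $n\ge3$ and $h_n=h_{n-1}=h_{n-2}$. A tested step raises an *endpoint alarm* if $\max\{\|s_{n-1}\|,\|s_n\|\}>\varepsilon$, and is *clean* otherwise. A clean step raises an *audit alarm* if one of its audits finds $\|s\|>\varepsilon$. The timestep rule is

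$$h_{n+1}=\begin{cases}h_n/(1+\alpha),&\text{after an endpoint alarm},\\ \frac{23}{24}h_n,&\text{after an audit alarm},\\ h_n,&\text{otherwise}.\end{cases}\tag{4}$$

Audits are rare, so an audit alarm may come only after a long violation. The next subsection shows that it justifies a reduction by a fixed factor, however small $\eta$ is.

### D. Error Dynamics

Let $w\in\mathcal W_L$, $n\ge2$, and $h_n=h_{n-1}=h$. By (1) and (3), $v_{n-1}=-\bar w-s_{n-1}/h$, where $\bar w$ is the mean of $w$ on $I_{n-1}$. For $0\le\theta\le1$, integration gives

$$s(t_{n-1}+\theta h)=(1-\theta)s_{n-1}+h^2\int_{-1}^1K_\theta(x)\,\dot w(t_{n-1}+xh)\,dx,\tag{5}$$

with $K_\theta(x)=\theta(1+x)$ for $x\le0$ and $K_\theta(x)=(\theta-x)_+$ for $x\ge0$.

**Lemma 2** (*Information in an Alarm*). Under these conditions, $\|s_n\|\le Lh^2$. If also $\|s_{n-1}\|,\|s_n\|\le\varepsilon$ and $Lh^2\le\frac{12}{11}\varepsilon$, then $\|s\|\le\varepsilon$ throughout $I_n$.

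*Proof.* The first claim follows from $\int|K_1|=1$. For the second, let $0<\theta<1$ and $\lambda=\theta-\theta^3$. Subtracting $\theta^3$ times the endpoint case of (5) yields

$$s(t_{n-1}+\theta h)=(1-\theta)s_{n-1}+\theta^3s_n+h^2\int_{-1}^1(K_\theta-\theta^3K_1)\,\dot w\,dx.$$

The new kernel is piecewise linear, with values $0,\lambda,-\theta^3(1-\theta),0$ at $x=-1,0,\theta,1$. Adding the areas of its triangles gives

$$\int_{-1}^1|K_\theta-\theta^3K_1|\,dx=\lambda\left[\frac12+\frac{\theta(1+3\theta+\theta^2)}{2(1+\theta)(1+\theta+\theta^2)}\right]\le\frac{11}{12}\lambda.$$

The inequality is equivalent to $(1-\theta)(\theta^2+9\theta+5)\ge0$. Hence $\|s\|\le(1-\lambda)\varepsilon+\frac{11}{12}\lambda Lh^2\le\varepsilon$. ∎

### E. Convergence of the Sliding Variable

**Theorem 2** (*Guarantee Without a Disturbance Bound*). Apply (3)–(4) to (1), from any initial state.

(a) For every locally integrable $w$,

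$$\mathbb EV_\varepsilon\le 57\,h_0/\eta,\tag{6}$$

where $V_\varepsilon$ is measured on $[0,\sup_nt_n)$.

(b) If $w\in\mathcal W_L$, then $h_n\ge\min\{h_0,h_*/(1+\alpha)\}$ for all $n$. Moreover, a.s., $\limsup_{t\to\infty}\|s(t)\|\le\varepsilon$ and

$$\rho\le(1+\eta)\max\Big\{\frac1{h_0},\sqrt{\frac L\varepsilon}\Big\}.\tag{7}$$

*Proof.* (a) A maximal sequence of equal steps contains at most two untested steps and one endpoint alarm. Each change divides the step by at least $1+\alpha$. The steps that are not clean therefore have total length at most $3h_0(1+\alpha)/\alpha$.

Now condition on the audits before step $n$. They determine $h_n$, the trajectory on $I_n$, and whether the step is clean. If it is clean, let $x_n\in[0,1]$ be the fraction of $I_n$ on which $\|s\|>\varepsilon$. An audit alarm has conditional probability

$$1-e^{-\alpha x_n}\ge\frac{\alpha x_n}{1+\alpha}.$$

At each audit alarm, $h_n\le24(h_n-h_{n+1})$. Since the steps never increase, these differences sum to at most $h_0$. Thus

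$$\mathbb E\sum_{\text{clean}}h_nx_n\le\frac{1+\alpha}{\alpha}\,\mathbb E\sum_{\text{audit alarms}}h_n\le24h_0\frac{1+\alpha}{\alpha}.$$

The two contributions total at most $27h_0(1+\alpha)(2+\alpha)/\eta\le57h_0/\eta$.

(b) At an endpoint alarm, Lemma 2 applied to steps $n-1$ and $n$ gives $h_n>h_*$. At an audit alarm it gives $h_n^2>\frac{12}{11}h_*^2$, and then $h_{n+1}>h_*$ because $(23/24)^2>11/12$. This proves the lower bound on $h_n$.

The step therefore settles at a value $h_\infty$ after finitely many changes. The numbers of audits per step are independent Poisson variables of mean $\alpha$. The strong law gives $\rho=(1+\alpha)/h_\infty$, which implies (7).

After the last change, eventually $\|s_n\|\le\varepsilon$ and $\|\dot s\|\le3Lh_\infty$. For each $\lambda>0$, every later step on which $\|s\|$ reaches $\varepsilon+\lambda$ adds at least a fixed positive amount to $V_\varepsilon$. By (a), there are a.s. only finitely many such steps. ∎

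**Remark 2** (*State-Dependent Uncertainty*). Part (a) uses only that the audits in $I_n$ do not affect the trajectory on $I_n$. Part (b) uses the Lipschitz bound only along the realized trajectory. Theorem 2 therefore applies under Assumptions 1 and 2 of [8], with $L=2\Psi$ in the notation of that paper. The persistent-variation assumption is not needed.

## III. Optimality of the Rate and the Violation Time

If $L$ is known, Lemma 2 shows that (3) with period $h_*$ and no audits meets the tolerance after two steps. This section shows that no schedule has a lower worst-case rate, and that a schedule close to this rate misses faster disturbances for a long time.

### A. Lower Bounds

**Theorem 3** (*Limits for Randomized Proactive Control*). Let $L>0$, and let a controller as in Definition 1 be reliable on $\mathcal W_L$. The controller may know $L$.

(a) For every $\lambda\in(0,1)$, there is $w\in\mathcal W_L$ such that

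$$\liminf_{T\to\infty}\frac{\nu(T)}T\ge\frac{1-\lambda}{h_*}\quad\text{a.s.},$$

although $\|\dot w\|\le\lambda L$ outside a set of times of density at most $\lambda$.

(b) Suppose that $\rho\le(1+\eta)/h_*$ a.s. for each $w\in\mathcal W_L$, where $0<\eta\le1/20$. Then some $w\in\mathcal W_{1153L}$ gives

$$\mathbb EV_\varepsilon\ge\frac{h_*}{1800\,\eta}.$$

Part (a) says that a reliable controller can be forced to sample at nearly the worst-case rate by a disturbance that is almost always quiet. It does not exclude savings on other disturbances.

**Corollary 1** (*Minimax Violation Time*). Among controllers that satisfy (7) a.s. for every $L$ and every $w\in\mathcal W_L$, define

$$\mathcal V(\eta)=\inf_{\text{controllers}}\ \sup_{w\text{ Lipschitz}}\mathbb EV_\varepsilon.$$

Then

$$\frac{h_0}{1800\,\eta}\le\mathcal V(\eta)\le\frac{57\,h_0}{\eta},\qquad0<\eta\le\frac1{20}.$$

The value is infinite for $\eta=0$. It is also infinite for every $\eta\ge0$ if only deterministic controllers are allowed.

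*Proof.* Theorem 2 gives the upper bound. A controller with a finite supremum is reliable, so Theorem 3(b) with $L=\varepsilon/h_0^2$ gives the lower bound. Letting $\eta\downarrow0$ and applying Theorem 1 give the last two claims, respectively. ∎

### B. Sampling Backlog

The disturbances constructed below act on the first coordinate only. The other coordinates of $s$ are then determined by the inputs and carry no information.

Choose $H>h_*$. Measure time in units of $H$ and $s$ in units of $LH^2$, so that $L=1$ and $\varepsilon<1$. Divide time into windows of integer length $W\ge2$.

**Definition 3** (*Backlog*). The backlog $\ell$ is zero at the start of each window and grows with unit slope. At each subsequent reading in the window, it is replaced by $(\ell-1)_+$. The window is *overdue* if $\ell(t^-)=3/2$ at some time $t$ in it.

An overdue window leaves room for an excursion that the preceding readings cannot detect.

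**Lemma 3** (*Hidden Excursion*). For every $W$ and $0<\kappa<1/6$, there is a partition of $[0,W]$ into equal cells with the following property. Suppose that the backlog of a finite set of readings first reaches $3/2$ at $t^*\le W$. Then there is a function $\phi$ such that

- $\phi(0)=\dot\phi(0)=0$, and $\dot\phi$ is continuous;
- $\ddot\phi$ is constant on each cell, with $|\ddot\phi|\le1-\kappa$;
- $\phi$ vanishes at all readings before $t^*$;
- $\phi\ge1-5\kappa$ on $[t^*-\kappa,t^*]$.

*Proof.* The backlog is a slope that can be carried unobserved from one reading to the next. Appendix A gives the construction. ∎

This excursion depends on the reading times, which are random and unknown when the disturbance is chosen. The next lemma removes that dependence.

**Lemma 4** (*Backlog in Quiet Windows*). Let the controller be reliable on $\mathcal W_1$ with $\varepsilon<1$. For every $W$ and all sufficiently small $\delta>0$, there are a fixed $w^0\in\mathcal W_1$ and a fixed set of *quiet* windows, of density $1-\delta$, on which $\|\dot w^0\|\le\delta$. Under $w^0$, a.s. only finitely many quiet windows are overdue.

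*Proof.* A small random background prevents the controller from ruling out the excursion of Lemma 3. Appendix B gives the argument. ∎

### C. Proof of Theorem 3

Use $w^0$ from Lemma 4, and call a window *good* if it is quiet and not overdue. Within a window, measure $t$ and the count $\nu(t)$ from its start, and define the slack

$$\zeta(t)=\nu(t)-t+\ell(t).\tag{8}$$

The slack starts at zero and is constant between readings. At a reading it increases by $(1-\ell(t^-))_+$. Hence a good window satisfies

$$\nu(W)\ge W-\tfrac32+\zeta(W)\ge W-\tfrac32.\tag{9}$$

(a) Good windows a.s. have density $1-\delta$. In the original units, (9) bounds the lower limit of the reading rate from below by

$$\frac{1-\delta}{H}\Big(1-\frac3{2W}\Big).$$

Taking $H$ close to $h_*$, then $W$ large, then $\delta$ small proves (a).

(b) In the normalized units, $\rho\le1+\eta'$, where $1+\eta'=(1+\eta)H/h_*$. By (9), the total slack in the good windows among the first $j$ windows is a.s. at most

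$$\Big(\eta'+\delta+\frac3{2W}+o(1)\Big)jW,\qquad j\to\infty.\tag{10}$$

Put $M=\lceil1/(6\eta)\rceil$, take $W$ to be a multiple of $M$, and divide time into blocks $(kM,(k+1)M]$. Let $\zeta_k$ be the increase of the slack over block $k$.

At a reading time $t$ in a good window, (8) gives

$$t\equiv\ell(t)-\zeta(t)\pmod1,\qquad0\le\ell(t)<\tfrac12.$$

Modulo one, the readings of such a block therefore lie in an arc of length at most $\frac12+\zeta_k$. We hide a periodic disturbance in the remaining phases.

For $U\in[0,1)$, consider the following subset of block $k$:

$$\Gamma_{k,U}=\bigcup_{i=0}^{M-2}\big(kM+i+U,\ kM+i+U+\tfrac16\big).$$

Let $X_k$ be the measure of the set of $U$ for which $\Gamma_{k,U}$ contains no reading. Then $X_k\ge\frac13-\zeta_k$ in good windows, and $X_k\ge0$ always. By (10), the average of $X_k$ over the first $j$ windows a.s. has lower limit at least

$$p=\frac{1-\delta}3-M\Big(\eta'+\delta+\frac3{2W}\Big).$$

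Fatou's lemma gives a fixed $k$ with $\mathbb EX_k\ge p-\delta$. Fubini's theorem then gives a fixed $U$ such that $\Gamma_{k,U}$ is unread with probability at least $p-\delta$.

Define a continuously differentiable $\phi$ that is zero outside $\Gamma_{k,U}$. On the four quarters of each component interval, let $\ddot\phi$ equal $1152$ times $+1,-1,-1,+1$. Then $\phi\ge1>\varepsilon$ on the middle half of each interval. These halves have total length $(M-1)/12$.

Both disturbances $w^0\pm\dot\phi$ lie in $\mathcal W_{1153}$. When $\Gamma_{k,U}$ is unread, Lemma 1 shows that their violation times sum to at least $(M-1)/12$. One of them therefore satisfies

$$\mathbb EV_\varepsilon\ge\frac{(p-\delta)(M-1)}{24}.$$

As $H\downarrow h_*$, $W\to\infty$, and $\delta\downarrow0$, the right side tends to

$$\frac{(\frac13-M\eta)(M-1)}{24}\ge\frac{(1-6\eta)^2}{864\,\eta}>\frac1{1800\,\eta}.$$

Fixing parameters close to these limits and restoring the time unit $H>h_*$ proves (b). ∎

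## IV. Application to Spacecraft Attitude Control

Under inertia error or actuator degradation, the lumped uncertainty contains the input and jumps at each update. It is then not Lipschitz. This section treats that case directly.

### A. Problem Statement

Consider the rigid spacecraft of [8], with constant positive-definite inertia $J$:

$$J\dot\omega^b=-\omega^b\times J\omega^b+(I-a(t))u+\tau_d.\tag{11}$$

Let $(q_0,q_v)$ be the error quaternion, $\mathbf R$ the rotation from the desired frame to the body frame, and $\omega^e=\omega^b-\mathbf R\omega^d$. The kinematics are

$$\dot q_0=-\tfrac12q_v^T\omega^e,\qquad\dot q_v=\tfrac12(q_0I+q_v^\times)\omega^e,\qquad\dot{\mathbf R}=-(\omega^e)^\times\mathbf R.$$

We continue the quaternion without sign switching, so unwinding is not excluded. Set $s=\omega^e+\beta q_v$, where $\beta$ is diagonal with smallest entry $\beta_{\min}>0$. Apply $u=J_0v$, where $J_0$ is the nominal inertia.

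**Assumption 1** (*Bounded Uncertainty*). The signals $\omega^d$, $\dot\omega^d$, $a$, and $\tau_d$ are bounded and measurable in time. The torque $\tau_d$ may also depend on the attitude in a Lipschitz manner. The matrix $G(t)=J^{-1}(I-a(t))J_0$ satisfies $\|G(t)-I\|\le\mu<1/3$.

Under a held input, $\|J\omega^b\|$ grows at most linearly, so solutions exist on every step. Differentiating $s$ gives (1) with

$$w=(G-I)v+F,\qquad\|F\|\le c(1+\|s\|^2),\tag{12}$$

for a constant $c$ that the controller does not know.

### B. Safeguarded Timestep Rule

Choose any $\bar s>0$, and define the measured quantities

$$y_n=s_n-s_{n-1}-h_nv_{n-1},\qquad Z_n=\|s_n\|+\|y_n\|.$$

Let $h'$ be the step proposed by (4). Keep it if $h'Z_n^2\le h_0\bar s^2$. Otherwise use

$$h_{n+1}=\min\big\{h'/(1+\alpha),\ h_0\bar s^2/Z_n^2\big\}.\tag{13}$$

**Theorem 4** (*Global Attitude Guarantee*). Under Assumption 1, apply (3), (4), and (13), with any initial state and any $h_0>0$. Then the timestep changes only finitely often, and (6) holds. Moreover, a.s.,

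$$\limsup_{t\to\infty}\|s(t)\|\le\varepsilon,\qquad\limsup_{t\to\infty}\|q_v(t)\|\le\varepsilon/\beta_{\min}.$$

*Proof.* Every change still divides the step by at least $1+\alpha$, and every audit alarm gives $h_{n+1}\le\frac{23}{24}h_n$. The proof of (6) therefore applies unchanged.

Put $r_n=h_{n+1}/h_n\le1$. From (1) and (3),

$$y_n=\int_{I_n}w\,dt,\qquad h_{n+1}v_n=-s_n-r_ny_n,\qquad s_{n+1}=y_{n+1}-r_ny_n.$$

Thus $h_{n+1}\|v_n\|\le Z_n\le2\|y_n\|+\|y_{n-1}\|$ for $n\ge2$.

Suppose that the step changes infinitely often, so that $h_n\to0$. The safeguard gives $h_{n+1}Z_n\le\bar s\sqrt{h_0h_{n+1}}\to0$. Hence there are numbers $\theta_n\to0$ with

$$c\,h_{n+1}\big[1+(2Z_n+1)^2\big]\le\theta_n(1+Z_n).$$

For $t=t_n+xh_{n+1}$ with $0\le x\le1$, we have

$$s(t)=(1-x)s_n-xr_ny_n+\int_{t_n}^tw.$$

As long as $\|s\|\le2Z_n+1$ on this step, (12) therefore yields

$$\|s(t)\|\le(1+\mu+\theta_n)Z_n+\theta_n.\tag{14}$$

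For large $n$, the right side is strictly below $2Z_n+1$. By continuity, (14) holds on the whole step, and

$$\|y_{n+1}\|\le(\mu+\theta_n)\big(2\|y_n\|+\|y_{n-1}\|\big)+\theta_n.$$

Since $3\mu<1$, the sequence $\|y_n\|$ is bounded and its upper limit is zero. Then $Z_n\to0$, and (14) gives $\sup_{I_n}\|s\|\to0$. Both alarms and the safeguard eventually stop acting, which is a contradiction.

After the last change, the inactive safeguard bounds $Z_n$ and hence $v_n$, and eventually $\|s_n\|\le\varepsilon$. By (12), $\dot s$ is bounded whenever $\|s\|\le\varepsilon+1$. The last argument in the proof of Theorem 2 now gives the ultimate bound on $s$.

Finally,

$$\dot q_0\ge\tfrac12\|q_v\|\big(\beta_{\min}\|q_v\|-\|s\|\big).$$

Let $\varepsilon/\beta_{\min}<\lambda<1$. At all large times, $q_0$ increases at a rate bounded away from zero whenever $\|q_v\|\ge\lambda$, that is, whenever $|q_0|\le\sqrt{1-\lambda^2}$. It can therefore cross this interval at most once more, and it does so in finite time. Thus $\|q_v\|<\lambda$ eventually. ∎

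**Remark 3** (*The Example in [8]*). In that example, $J=J_0+\Delta J$ and $a=0.1I+0.01\Lambda(t)$ with $\|\Lambda\|\le1$. Consequently,

$$I-G=0.1I+0.9J^{-1}\Delta J+0.01J^{-1}\Lambda J_0.$$

The listed parameters give $\|\Delta J\|=2$. Gershgorin's theorem gives $\|J^{-1}\|\le1/14.2$ and $\|J_0\|\le22.1$. Hence $\|G-I\|<0.243$, and the mismatch condition holds.

## V. Conclusion

For the reduced sliding dynamics, variable-step time-delay control can meet a prescribed continuous-time tolerance asymptotically without a disturbance bound. At a finite sampling rate, this requires randomization and is incompatible with forgetting the random initialization. The worst-case rate can approach the known-bound optimum $\sqrt{L/\varepsilon}$, and a relative overhead $\eta$ has minimax violation time of order $h_0/\eta$.

The constants in that order have not been optimized. Theorem 3 concerns readings of $s$ alone and Lipschitz disturbances of unrestricted amplitude. For the nonlinear spacecraft, we proved accuracy, a violation-time bound, and a positive final timestep, but no optimal rate. Sensor noise and saturation are not treated.

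## Appendix A. Proof of Lemma 3: Hidden Excursion

Let $\tau_0$ be the last time before $t^*$ at which $\ell=0$. Let $\tau_1<\dots<\tau_r$ be the readings in $(\tau_0,t^*)$, and put $b_i=\ell(\tau_i)$. Then $b_0=0$, $0<b_i<1/2$ for $i\ge1$, and

$$\tau_i-\tau_{i-1}=1+b_i-b_{i-1}>\tfrac12,\qquad t^*-\tau_r=\tfrac32-b_r>1.$$

We first construct continuously differentiable functions $\phi_i$ on $[0,\tau_i]$ with $|\ddot\phi_i|\le1$ and $\dot\phi_i(\tau_i)=b_i$, vanishing on $[0,\tau_0]$ and at $\tau_1,\dots,\tau_i$. Start with $\phi_0=0$. For the induction step, write $a=b_{i-1}$, $b=b_i$, and $h=1+b-a$.

If $b\le a$, continue $-(b/a)\phi_{i-1}$ with constant second derivative $2b/h$. This is at most one because $a+b\le1$. The final value is zero and the final slope is $b$.

If $b>a$, then $h>1>2a$, so $p=\sqrt{ah+h^2/2}\le h$. Continue $-\phi_{i-1}$ with second derivative $-1$ for time $h-p$ and $+1$ for time $p$. The final value is $-ah-h^2/2+p^2=0$, and the final slope is $2p-1-b$. This slope is at least $b$, because

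$$4p^2=2(1+b)^2-2a^2\ge2+4b\ge(1+2b)^2.$$

Scaling down the whole function makes the slope equal to $b$.

Continue $\phi_r$ to $[0,W]$ with second derivative $+1$, and call the result $\psi$. Then $\psi(t^*)=(9/4-b_r^2)/2\ge1$, and $\dot\psi\le3/2$ on $[\tau_r,t^*]$. Hence $\psi\ge1-\frac32\kappa$ on $[t^*-\kappa,t^*]$.

It remains to move $\psi$ to a fixed grid. Choose the cell length $\Delta$ so that $1/(8\Delta)$ is an integer and $768W\Delta\le\kappa$. Replace $\ddot\psi$ by its cell averages, except on the half-open cell containing $\tau_0$, where we use zero. The double integral $\bar\psi$ vanishes on $[0,\tau_0]$. Its slope differs from $\dot\psi$ by at most $3\Delta$, so $|\bar\psi-\psi|\le3W\Delta$.

For $1\le i\le r$, let $\chi_i$ be the bump centered at the grid point nearest $\tau_i$ whose second derivative is $+1,-1,-1,+1$ on four intervals of length $1/8$. It satisfies $0\le\chi_i\le1/64$ and $\chi_i(\tau_i)\ge1/128$, and its support lies within $5/16$ of $\tau_i$. It therefore vanishes on $[0,\tau_0]$ and at the other $\tau_j$, and at most two bumps overlap at any point. The function

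$$\tilde\psi=\bar\psi-\sum_{i=1}^r\frac{\bar\psi(\tau_i)}{\chi_i(\tau_i)}\chi_i$$

vanishes at all readings before $t^*$. It satisfies

$$|\ddot{\tilde\psi}|\le1+768W\Delta\le1+\kappa,\qquad|\tilde\psi-\psi|\le15W\Delta\le\kappa.$$

Then $\phi=(1-2\kappa)\tilde\psi$ has all the required properties. ∎

## Appendix B. Proof of Lemma 4: Backlog in Quiet Windows

Choose $\kappa>0$ with $R=1-6\kappa>\varepsilon$, and let $\delta\le\kappa/W^2$. Let $m$ be the number of cells in Lemma 3, and put $Q=[-1,1]^m$.

Draw a disturbance with $w(0)=0$, independently of the seed. In each window, $\dot w$ is constant on the cells, with value vector $z$. Independently for each window, with probability $1-\delta$ the window is declared quiet and $z$ is uniform on $\delta Q$. Otherwise $z$ is uniform on $Q$. Every realization belongs to $\mathcal W_1$. Reliability and Fubini's theorem show that, a.s., the run is Zeno-free and $V_R<\infty$.

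Fix a window, and condition on the $\sigma$-field $\mathcal F$ generated by the seed and the earlier windows. After known terms are subtracted, each reading is a linear functional of $z$. The values already read determine which functional comes next.

Let $\mathbb P_1$ be the uniform law on $Q$, and define two events:

- $E$: $z\in\delta Q$ and the window is overdue;
- $A$: $\|s\|>R$ for time at least $\kappa/2$ in the window.

We claim that

$$\mathbb P_1(A)\ge(\delta/2)^m\,\mathbb P_1(E).\tag{15}$$

Stop at the first reading, or at the start of the window, at which the scheduled next reading is late enough to make the window overdue. This is a stopping rule, and it determines $t^*$. Let $Y\subseteq\mathbb R^m$ be the common kernel of the functionals read so far.

Under $\mathbb P_1$, the conditional law of $z$ at this moment is uniform on the slice $S$ of $Q$ that is consistent with the readings. This follows by induction on their number. Each functional is fixed by the earlier values, and conditioning a uniform law on a convex set on a linear functional leaves a uniform law on the slice.

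On $E$, the slice contains a point $z^0\in\delta Q$. Consider any slice with such a point. Let $y\in Y$ be the vector of cell values of $\ddot\phi$ from Lemma 3. Since $2\delta\le\kappa$,

$$S_\pm:=z^0\pm y+\delta(Q\cap Y)\ \subseteq\ S\ \subseteq\ z^0+2(Q\cap Y).$$

Comparing volumes in $z^0+Y$ shows that each of $S_\pm$ has conditional probability at least $(\delta/2)^m$.

All points of $S$ produce the same input before $t^*$. Let $s^0$ be the first coordinate of the trajectory produced by $z^0$. For $z\in S_\pm$, the first coordinate differs from $s^0\pm\phi$ by at most $\delta W^2/2\le\kappa/2$ up to time $t^*$.

On at least half of $[t^*-\kappa,t^*]$ we have $s^0\ge0$, or on at least half we have $s^0\le0$. For the matching sign, every point of $S_\pm$ gives $\|s\|\ge1-\frac{11}2\kappa>R$ on that half. Averaging over slices proves (15).

Under the actual law of the window,

$$\mathbb P(A\mid\mathcal F)\ge\delta\,\mathbb P_1(A),\qquad\mathbb P(\text{quiet and overdue}\mid\mathcal F)\le\delta^{-m}\,\mathbb P_1(E).$$

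Together with (15), these give

$$\mathbb P(A\mid\mathcal F)\ge\delta\,(\delta^2/2)^m\,\mathbb P(\text{quiet and overdue}\mid\mathcal F).$$

Since $V_R<\infty$, the event $A$ a.s. occurs in only finitely many windows. By Lévy's lemma, the left side is a.s. summable over the windows, and hence so is the right side. A second application shows that a.s. only finitely many quiet windows are overdue.

By the strong law, the quiet windows a.s. have density $1-\delta$. Fubini's theorem provides one realization $w^0$ for which both conclusions hold for almost every seed. ∎

## References

[1] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE CDC*, 2012, pp. 3270–3285.

[2] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dyn. Syst. Meas. Control*, vol. 112, no. 1, pp. 133–142, 1990.

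[3] W.-C. Su, S. V. Drakunov, and Ü. Özgüner, "An $O(T^2)$ boundary layer in sliding mode for sampled-data systems," *IEEE Trans. Autom. Control*, vol. 45, no. 3, 2000.

[4] R. Seeber and B. Andritsch, "Proper implicit discretization of the super-twisting controller—without and with actuator saturation," *Automatica*, vol. 173, art. 112027, 2025.

[5] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[6] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[7] A. Ilchmann and S. Townley, "Adaptive sampling control of high-gain stabilizable systems," *IEEE Trans. Autom. Control*, vol. 44, no. 10, 1999.

[8] Y. Kim and H. Cho, "Variable-step time-delay control for proactive aperiodic spacecraft attitude control," arXiv:2608.10770, 2026.

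[9] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Ind. Appl. Math.*, vol. 8, no. 2, 1960.

[10] R. W. Wolff, "Poisson arrivals see time averages," *Oper. Res.*, vol. 30, no. 2, 1982.

[11] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[12] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[13] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
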